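\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsone}{\boldsymbol{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\giv}{\!\mid\!}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cmark}{\checkmark}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Model free variable importance with all four\\
Shapley axioms in polynomial time}
\author{Claude}
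\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohort Shapley (CS) is a model-free importance measure that is
justified by four axioms and is \#P-hard to compute. Its integrated
gradient version, IGCS, is fast. We ask which axioms IGCS gives up,
and whether a tractable method has to give up any. When every
similarity pattern is observed, IGCS satisfies the dummy axiom if and
only if the similarity indicators are independent, and the symmetry
axiom if and only if they are exchangeable. These losses can be
avoided. For any data set we find, in expected polynomial time, a
weighted list of variable orderings whose attributions satisfy all four
axioms exactly, for every response. With high probability, each
attribution differs from CS by at most $\epsilon$ times that variable's
own mean absolute incremental value. Moreover, exact CS is an average
over the same list, with weights within a factor $1\pm\epsilon$ of
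ours. Uniformly sampled orderings need superpolynomial sample sizes to
achieve any of this, however they are reweighted. Our polynomial has
high degree, so the result concerns what is computable and is not yet a
practical method.
\end{abstract}

\section{Introduction}

The usual argument for measuring variable importance by Shapley value
is that no other measure satisfies efficiency, dummy, symmetry and
additivity \citep{shap:1953}. Shapley values are often hard to compute.
It seems to follow that any fast method must break one of the axioms.

We examine that inference for model-free methods. There are $n$
observations $(\bsx_i,y_i)$ on $d$ variables, and one of them, numbered
$t$, is to be explained. The cohort Shapley (CS) method of
\citet{mase2019} values a set of variables by the mean response of the
observations that resemble $\bsx_t$ on that set. Computing it is
\#P-hard \citep{vdb2021}. \citet{hama2022} therefore introduced
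integrated gradient cohort Shapley (IGCS). They extend the cohort mean
smoothly to a unit cube and integrate its gradient along the diagonal,
at a cost of $O(nd)$ per quadrature node. IGCS is efficient and
additive. Their paper argues that it should be close to CS for large
$d$, and does not consider whether it satisfies the other two axioms.

Our question is which axioms are lost in going from CS to IGCS, and
whether the loss is a necessary price of polynomial cost. IGCS loses
both dummy and symmetry, and each loss corresponds to a statistical
property of the data. The loss is not necessary. A model-free method
sees the predictors, and once they are fixed the possible games form a
space of dimension at most $n$, not $2^d$. Shapley's uniqueness theorem
need not hold on that space.

This observation alone could lead to a rule that obeys the axioms and
has little to do with CS. Our main result, Theorem~\ref{thm:main},
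gives a rule that obeys them, respects the signs of incremental values,
and approximates CS on the scale of each variable's own increments.
These properties hold for all responses at once. One rule therefore
serves for predictions, raw responses and residuals, even if they are
chosen after the rule has been computed. We call it balanced ordering
cohort Shapley (BOCS).

Section~\ref{sec:rel} describes earlier work.
Section~\ref{sec:notation} sets up notation, determines when IGCS
satisfies each axiom, and reduces the axioms to linear algebra.
Section~\ref{sec:bocs} constructs BOCS. Section~\ref{sec:examples}
gives data on which both IGCS and Monte Carlo fail, and shows that two
natural improvements of our error bound would be \#P-hard.
Section~\ref{sec:conclusion} concludes. Two lemmas are proved in
appendices.

\section{Related Works}\label{sec:rel}

When similarity means equality, CS is the conditional expectation
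Shapley value of the empirical distribution. \citet{sund2020} show that
this value can violate axioms phrased in terms of a prediction
function. We use the axioms as \citet{hama2022} list them, in terms of
the game, and CS satisfies those. \citet{vdb2021} prove the hardness
result quoted above. \citet{arenas2023} show that for DNF classifiers
under the uniform distribution, even relative approximation of SHAP
scores is intractable under standard complexity assumptions.

The standard approximation averages over randomly sampled orderings of
the variables \citep{castro2009,mitchell2022}. It is a random-order
value in the sense of \citet{weber1988}, so it keeps every axiom except
symmetry. Its finite sample error bounds involve the range or variance
of the incremental values \citep{maleki2013}. \citet{musco2025} bound
the Euclidean error of a regression estimate of the whole vector of
attributions. \citet{liben2012} obtain relative error for supermodular
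games. \citet{zhou2023} observe that estimated Shapley values can
violate the axioms, and give guarantees for approximate versions of
them. \citet{hiraki2026} give a polynomial time rule based on a
different list of axioms. We know of no earlier polynomial time rule
that satisfies the original four on every data set.
Table~\ref{tab:properties} compares the methods considered here.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Property & CS & IGCS & MC & BOCS\\
\midrule
Efficiency and additivity    & \cmark & \cmark & \cmark & \cmark\\
Dummy and monotonicity       & \cmark &        & \cmark & \cmark\\
Symmetry and dominance       & \cmark &        &        & \cmark\\
Error relative to increments & \cmark &        &        & \cmark\\
Polynomial cost              &        & \cmark & \cmark & \cmark\\
Deterministic                & \cmark & \cmark &        &       \\
\bottomrule
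\end{tabular}
\caption{\label{tab:properties}
Guarantees that hold on every data set. MC averages over polynomially
many uniform orderings. Monotonicity and dominance are defined in
Section~\ref{sec:cs}. The fourth row is Theorem~\ref{thm:main}(ii),
which BOCS satisfies with high probability.}
\end{table}

The axioms can determine the Shapley value on small classes of games.
\citet{neyman1989} shows that they do on the additive group generated
by the subgames of a single game. The cohort games of a data set need
not be closed under taking subgames.

Our construction uses three existing ideas. The first is to compress an
exponentially long sum of absolute values one coordinate at a time.
\citet{bhatt2026} use this under the name domain reduction, to
approximate total variation distance between mixtures of product
distributions. Appendix~\ref{app:envelope} adapts it. The second is to
compare two permutations along a path of transpositions, as in
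\citet{diaconis1993}. The third is to obtain positive cubature weights
from an $L^1$ sampling inequality by duality \citep{mhaskar2001}; see
\citet{hayakawa2021} for cubature on random nodes. The new step is an
importance distribution on orderings that controls every linear
combination of incremental values at once.

\section{Notation, Background and the Axioms}\label{sec:notation}

We mostly follow the notation of \citet{hama2022}. Let
$[d]=\{1,\dots,d\}$ with $d\ge2$. We write $-u$ for $[d]\setminus u$
and $u+j$ for $u\cup\{j\}$. The indicator $S_j(\bsx_i)$ is one when
$x_{ij}$ is similar to $x_{tj}$, and $S_j(\bsx_t)=1$ always. The
$n\times d$ matrix $S$ of these indicators is the input to our
algorithms. Costs are in bit operations.

Let $J_i=\{j\mid S_j(\bsx_i)=0\}$ and $e_K(u)=1\{u\cap K=\emptyset\}$,
so that $\prod_{j\in u}S_j(\bsx_i)=e_{J_i}(u)$. For any
$G\subseteq[d]$, the functions $e_K$ with $K\subseteq G$ are a basis
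for the functions on subsets of $G$, since they are the multilinear
monomials in the variables $1\{j\notin u\}$. They satisfy
\begin{equation}\label{eq:products}
e_K(u)e_{K'}(u)=e_{K\cup K'}(u)\quad\text{and}\quad
e_K(u\cup v)=e_K(u)e_K(v).
\end{equation}

\subsection{Shapley Value and CS}\label{sec:cs}

The cohort for $u$ has $N(u)=\sum_ie_{J_i}(u)$ members. It contains the
target, so $1\le N(u)\le n$. Let $c(u)\in\real^n$ have components
$c_i(u)=e_{J_i}(u)/N(u)$. A response $\bsy\in\real^n$ gives the cohort
game $\nu(u)=c(u)^\tran\bsy$, with incremental values
$\nu(j\giv u)=\nu(u+j)-\nu(u)$.

For an ordering $\pi=(\pi(1),\dots,\pi(d))$ of the variables, let
$M(\pi)$ be the $d\times n$ matrix whose row $M_j(\pi)$ is
$(c(u+j)-c(u))^\tran$, where $u$ is the set of variables that precede
$j$. The CS values are
\[
\phi=\Phi\bsy,\quad\text{where}\quad\Phi=\e M(\pi)
\]
for uniform $\pi$. Equivalently $\phi_j=\e_j\nu(j\giv u)$, where under
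$\e_j$ the size $|u|$ is uniform on $\{0,\dots,d-1\}$ and $u$ is a
uniform subset of $-j$ of that size. Define $\e_{jk}$ in the same way
on subsets of $-\{j,k\}$, with size uniform on $\{0,\dots,d-2\}$.
Collecting terms and using
$s!(d-1-s)!+(s+1)!(d-2-s)!=d\,s!(d-2-s)!$ gives the familiar identity
\begin{equation}\label{eq:difference}
\phi_j-\phi_k=\e_{jk}\bigl(\nu(u+j)-\nu(u+k)\bigr).
\end{equation}

A \emph{rule} is a $d\times n$ matrix $A$, which may depend on $S$ but
not on $\bsy$. Its attributions are $\chi=A\bsy$, so additivity is
built in. We call the rule \emph{axiomatic} if the following hold for
every $\bsy\in\real^n$.
\begin{enumerate}
\item {\bf Efficiency} $\sum_j\chi_j=\nu([d])-\nu(\emptyset)$.
\item {\bf Dummy} If $\nu(j\giv u)=0$ for all $u\subseteq-j$, then
$\chi_j=0$.
\item {\bf Symmetry} If $\nu(u+j)=\nu(u+k)$ for all
$u\subseteq-\{j,k\}$, then $\chi_j=\chi_k$.
\end{enumerate}
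CS also has two stronger properties, which imply dummy and symmetry
respectively.
\begin{enumerate}\setcounter{enumi}{3}
\item {\bf Monotonicity} If $\nu(j\giv u)\ge0$ for all $u\subseteq-j$,
then $\chi_j\ge0$.
\item {\bf Dominance} If $\nu(u+j)\ge\nu(u+k)$ for all
$u\subseteq-\{j,k\}$, then $\chi_j\ge\chi_k$.
\end{enumerate}

\subsection{The Axioms for IGCS}

At $\bsz\in[0,1]^d$, \citet{hama2022} give observation $i$ the weight
$\prod_j(1-z_j+z_jS_j(\bsx_i))$ and let $\nu(\bsz)$ be the weighted
mean response. Put
$b_u(\bsz)=\prod_{j\in u}z_j\prod_{j\notin u}(1-z_j)$. Expanding the
weights shows that
\begin{equation}\label{eq:soft}
\nu(\bsz)=\frac{\sum_ub_u(\bsz)N(u)\nu(u)}{N(\bsz)},
\quad\text{where}\quad N(\bsz)=\sum_ub_u(\bsz)N(u).
\end{equation}
The IGCS values are
$\psi_j=\int_0^1(\partial_j\nu)(\alpha\bsone)\rd\alpha$.

We regard $S_1,\dots,S_d$ as random variables by drawing $i$ uniformly
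from $[n]$. Their joint distribution is determined by its moments
$N(u)/n$. Call the data \emph{saturated} if every subset of $[d]$
occurs among the $J_i$. The $e_{J_i}$ then span all functions of $u$,
so every game is a cohort game.

\begin{theorem}\label{thm:igcs}
Suppose that the data are saturated.
\begin{enumerate}
\item[(a)] IGCS satisfies the dummy axiom for variable $j$ if and only
if $S_j$ is independent of $(S_k)_{k\ne j}$.
\item[(b)] IGCS satisfies the symmetry axiom for $j\ne k$ if and only
if exchanging $S_j$ and $S_k$ leaves the distribution of
$(S_1,\dots,S_d)$ unchanged.
\item[(c)] IGCS equals CS for every response if and only if
$S_1,\dots,S_d$ are independent and identically distributed.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $v\subseteq-j$ let $\rho_v=N(v+j)/N(v)$ and
$\beta_v=\alpha^{|v|}(1-\alpha)^{d-1-|v|}$. The products
$\prod_{k\in v}S_k$ span the functions of $(S_k)_{k\ne j}$, so
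independence holds exactly when $\rho_v$ is constant in $v$. The games
in which $j$ is a dummy are spanned by the games
$1\{u\in\{v,v+j\}\}$. For such a game, differentiating \eqref{eq:soft}
gives
\begin{equation}\label{eq:dummy}
\psi_j=\sum_{v'\subseteq-j}(\rho_v-\rho_{v'})N(v)N(v')
\int_0^1\frac{\beta_v\beta_{v'}}{N(\alpha\bsone)^2}\rd\alpha.
\end{equation}
This vanishes if $\rho$ is constant. Otherwise it is positive for a $v$
that maximizes $\rho_v$.

(b) Now take $v\subseteq-\{j,k\}$, and let $\Delta_v=N(v+j)-N(v+k)$ and
$\beta_v=\alpha^{|v|}(1-\alpha)^{d-2-|v|}$. The distribution is
invariant exactly when every $\Delta_v=0$. In that case a game
symmetric in $j$ and $k$ has an extension \eqref{eq:soft} symmetric in
$z_j$ and $z_k$, so $\psi_j=\psi_k$.

For the converse, put $\partial=\partial_j-\partial_k$. On the
diagonal, $\partial b_v=\partial b_{v+j+k}=0$ and
$\partial b_{v+j}=-\partial b_{v+k}=\beta_v$. Hence $\partial N$ equals
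$P=\sum_v\Delta_v\beta_v$ there. Symmetry for the game $1\{u=v\}$ says
that
\[
\int_0^1\frac{(1-\alpha)^2\beta_vP}{N(\alpha\bsone)^2}\rd\alpha=0.
\]
Multiplying by $\Delta_v$ and summing over $v$ shows that $P=0$.
Symmetry for the game $1\{u\in\{v+j,v+k\}\}$ then says that
$\Delta_v\int_0^1\beta_v/N(\alpha\bsone)\rd\alpha=0$, so $\Delta_v=0$.

(c) By \eqref{eq:soft}, $\psi$ is a linear and efficient function of
the game, and all games occur. By Shapley's theorem it equals $\phi$
exactly when it satisfies dummy and symmetry for all variables. Now
apply (a) and (b).
\end{proof}

\begin{remark}
Changing the path does not restore the dummy axiom. Take any
continuously differentiable path between the same endpoints that has
nondecreasing coordinates and otherwise stays in the open cube. Then
\eqref{eq:dummy} holds with different positive integrals, and (a) is
unchanged.
\end{remark}

\subsection{The Axioms as Linear Equations}

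The hypotheses of the dummy and symmetry axioms involve exponentially
many sets $u$. For cohort games they reduce to polynomially many
equations.

\begin{theorem}\label{thm:linear}
The axiomatic rules for $S$ form a nonempty affine space. Linear
equations defining it can be found in deterministic time polynomial in
$n$ and $d$.
\end{theorem}

\begin{proof}
For $u\subseteq G=-\{j,k\}$, equation \eqref{eq:products} gives
\[
N(u+j)N(u+k)\bigl(\nu(u+j)-\nu(u+k)\bigr)
=\sum_{i,i'}S_j(\bsx_i)S_k(\bsx_{i'})(y_i-y_{i'})\,
e_{(J_i\cup J_{i'})\cap G}(u).
\]
This vanishes for all such $u$ exactly when the total coefficient of
each $e_K$ vanishes. So the responses for which $j$ and $k$ are
symmetric form a subspace $Y_{jk}$, defined by at most $n^2$ equations
with integer coefficients of size at most $n$. Replacing $S_k$ by $1$,
$u+k$ by $u$ and $G$ by $-j$ describes the subspace $Y_j$ on which $j$
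is a dummy. Find bases of these subspaces by Gaussian elimination. A
rule $A$ is axiomatic exactly when its rows sum to
$(c([d])-c(\emptyset))^\tran$, each $A_j$ annihilates the basis of
$Y_j$, and each $A_j-A_k$ annihilates the basis of $Y_{jk}$. The matrix
$\Phi$ is a solution.
\end{proof}

\begin{corollary}\label{cor:forced}
Given $S$, $j$ and a rational response, one can decide in polynomial
time whether all axiomatic rules give the same $\chi_j$. If they do,
one can compute the exact CS value $\phi_j$ in polynomial time.
\end{corollary}

\begin{proof}
Test whether $A\mapsto A_j\bsy$ is constant on the affine space. If it
is, evaluate it at any solution. The result equals $\Phi_j\bsy$.
\end{proof}

Thus CS is hard to compute only where the axioms, applied to the data
at hand, fail to determine it. They can be far from determining it. If
all the $Y_j$ contain only constant responses, then splitting
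$\nu([d])-\nu(\emptyset)$ equally is axiomatic. We therefore also ask
for monotonicity, dominance and closeness to CS.

\section{Balanced Ordering Cohort Shapley}\label{sec:bocs}

Here $\epsilon$ and $\delta$ are reciprocals of integers greater than
one. We make no assumption about $S$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, with expected cost polynomial in $n$,
$d$, $1/\epsilon$ and $1/\delta$, that takes $S$ and returns orderings
$\pi_1,\dots,\pi_m$ and positive rational weights $w_1,\dots,w_m$
summing to one. The rule $A=\sum_rw_rM(\pi_r)$ has property (i) always.
With probability at least $1-\delta$ it also has properties (ii) and
(iii).
\begin{enumerate}
\item[(i)] It is axiomatic and satisfies monotonicity and dominance.
\item[(ii)] For all $\bsy\in\real^n$ and all $j\ne k$,
\begin{align*}
|\chi_j-\phi_j|&\le\epsilon\,\e_j|\nu(j\giv u)|,\quad\text{and}\\
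|(\chi_j-\chi_k)-(\phi_j-\phi_k)|
&\le\epsilon\,\e_{jk}|\nu(u+j)-\nu(u+k)|.
\end{align*}
\item[(iii)] There are weights $w_r^*$, summing to one, with
$|w_r^*-w_r|\le\epsilon w_r$ and $\Phi=\sum_rw_r^*M(\pi_r)$.
\end{enumerate}
\end{theorem}

The proof works backwards from (iii). We sample orderings so that
weights reproducing $\Phi$ exist. We cannot compute those weights, but
their existence shows that a certain linear program is feasible, and
every solution of that program satisfies the axioms.

\subsection{Two Lemmas}

The first lemma gives a single distribution that dominates every
function in the span of a few $e_K$. It is proved in
Appendix~\ref{app:envelope}.

\begin{lemma}\label{lem:envelope}
Let $G\subseteq[d]$ and $0\le s\le|G|$, and let $\cf$ be spanned by
$e_{K_1},\dots,e_{K_L}$ for given sets $K_l\subseteq G$. In time
polynomial in $L$, $d$ and $1/\delta$, a randomized algorithm
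constructs a rational probability mass function $q$ on the subsets of
$G$ of size $s$. It can be evaluated in polynomial time and sampled in
expected polynomial time. With probability at least $1-\delta$,
\[
|f(u)|\le\Lambda\,q(u)\sum_{v\subseteq G,\,|v|=s}|f(v)|
\]
for all $f\in\cf$ and all $u\subseteq G$ of size $s$. Here $\Lambda$ is
an explicit integer depending only on $L$, $d$ and $\delta$, and is
bounded by a polynomial in $L$, $d$ and $\log(1/\delta)$.
\end{lemma}

The second lemma says that a good importance sample can be made exact
by a small relative change in its weights. It is proved in
Appendix~\ref{app:cubature}.

\begin{lemma}\label{lem:cubature}
Let $\cv$ be a linear space of functions on a finite probability space,
with $\dim\cv\le D$. Let $H>0$ satisfy $\e H=1$ and
\begin{equation}\label{eq:moment}
\e(g^2/H)\le\Gamma\,(\e|g|)^2\quad\text{for all }g\in\cv.
\end{equation}
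Draw $\omega_1,\dots,\omega_m$ independently with density $H$ and put
$\hat w_r=1/(mH(\omega_r))$. Suppose that $0<\eta\le1$ and
$m\ge100D\Gamma/(\eta\delta)^2$. Then with probability at least
$1-\delta$ there are weights with $|w_r^*-\hat w_r|\le\eta\hat w_r$
such that, for all $g\in\cv$,
\[
\sum_rw_r^*g(\omega_r)=\e g\quad\text{and}\quad
\sum_r\hat w_r|g(\omega_r)|\le\tfrac32\,\e|g|.
\]
\end{lemma}

We will invoke these lemmas $d\binom d2+1\le d^3$ times in all, each
time with failure probability $\delta'=\delta/d^3$. The inequalities in
the next two subsections hold when all calls to
Lemma~\ref{lem:envelope} succeed. The densities are well defined in any
case.

\subsection{Sampling Subsets}\label{sec:subsets}

Fix a pair $\{j,k\}$ and let $G=-\{j,k\}$. Let $\cw_{jk}$ be the span
of the functions
\[
u\mapsto c_i(u\cup v),\qquad i\in[n],\quad v\subseteq\{j,k\},
\]
on subsets $u$ of $G$. It has dimension at most $4n$, and it contains
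the constants because $\sum_ic_i(u)=1$. Only four denominators occur.
Their product
\[
Q(u)=N(u)N(u+j)N(u+k)N(u+j+k)
\]
lies between $1$ and $n^4$. If $g\in\cw_{jk}$, then by
\eqref{eq:products} the function $Qg$ is in the span of the $L=n^4$
functions $e_K$ with
$K=(J_{i_1}\cup J_{i_2}\cup J_{i_3}\cup J_{i_4})\cap G$.

Apply Lemma~\ref{lem:envelope} to that span for each size
$s=0,\dots,d-2$, obtaining $q_s$. Put
$h_{jk}(u)=\binom{d-2}{|u|}q_{|u|}(u)$, which averages to one over the
sets of each size. Since $|g|\le|Qg|\le n^4|g|$, every $g\in\cw_{jk}$
satisfies
\begin{equation}\label{eq:slice}
|g(u)|\le n^4\Lambda\,h_{jk}(u)\,\binom{d-2}{|u|}^{-1}
\sum_{v\subseteq G,\,|v|=|u|}|g(v)|.
\end{equation}
Let $H_{jk}=(1+h_{jk})/2$. This is a density with respect to $\e_{jk}$
that we can evaluate and sample. Each size has probability $1/(d-1)$,
so \eqref{eq:slice} gives $|g|\le2dn^4\Lambda H_{jk}\,\e_{jk}|g|$.
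Multiplying by $|g|/H_{jk}$ and taking expectations, we get
\begin{equation}\label{eq:pairmoment}
\e_{jk}(g^2/H_{jk})\le2dn^4\Lambda\,(\e_{jk}|g|)^2
\quad\text{for all }g\in\cw_{jk}.
\end{equation}

\subsection{Sampling Orderings}\label{sec:orderings}

Let $\cv$ be the span of the constant function and the $nd$ entries of
$M(\pi)$, as functions of $\pi$. A member of $\cv$ involves $d+1$
denominators, and clearing them all could produce exponentially many
terms. We avoid this by comparing neighboring orderings.

Let $\sigma_p$ be the transposition of $p$ and $p+1$, so that
$\pi\sigma_p$ exchanges the variables in those two positions. Write
$j=\pi(p)$, $k=\pi(p+1)$ and $u=\{\pi(1),\dots,\pi(p-1)\}$, and put
$h_p(\pi)=h_{jk}(u)$. For uniform $\pi$, given $(j,k)$, the set $u$ is
uniform among the subsets of $-\{j,k\}$ of size $p-1$. Hence $h_p$ is a
density on orderings. To sample it, draw $(j,k)$ uniformly, draw $u$
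from that pair's $q_{p-1}$, and order $u$ and the remaining variables
uniformly.

The matrix $M(\pi)-M(\pi\sigma_p)$ is zero outside rows $j$ and $k$.
Row $k$ is
\[
\bigl(c(u+j+k)-c(u+j)-c(u+k)+c(u)\bigr)^\tran
\]
and row $j$ is its negative. So for $g\in\cv$ and fixed $(j,k)$, the
difference $g(\pi)-g(\pi\sigma_p)$ depends only on $u$ and belongs to
$\cw_{jk}$. Each $(j,k)$ has probability at least $1/d^2$, so the
conditional mean of the absolute difference is at most $2d^2\,\e|g|$.
Now \eqref{eq:slice} gives
\begin{equation}\label{eq:step}
|g(\pi)-g(\pi\sigma_p)|\le2d^2n^4\Lambda\,h_p(\pi)\,\e|g|.
\end{equation}
This also holds for $p=0$ if we let $\sigma_0$ be the identity and
$h_0=1$.

Let $B=\binom d2$. Using bubble sort and padding with $\sigma_0$, write
each permutation $\tau$ in a fixed way as
$\sigma_{p_1}\cdots\sigma_{p_B}$. Put
$\tau_b=\sigma_{p_1}\cdots\sigma_{p_b}$, with $\tau_0$ the identity. On
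the space of pairs $(\pi,\tau)$ with the uniform distribution, define
\[
H(\pi,\tau)=\frac12+\frac1{2B}\sum_{b=1}^Bh_{p_b}(\pi\tau_{b-1}).
\]
For each $\tau$ this averages to one over $\pi$, and it can be
evaluated in polynomial time. To sample from it, first draw $\tau$
uniformly. With probability $1/2$ draw $\pi$ uniformly. Otherwise draw
$b$ uniformly from $[B]$, draw $\pi'$ with density $h_{p_b}$, and set
$\pi=\pi'\tau_{b-1}^{-1}$.

Adding \eqref{eq:step} along the path from $\pi$ to $\pi\tau$ and using
$2B\le d^2$ gives
\[
|g(\pi)|\le|g(\pi\tau)|+2d^4n^4\Lambda\,H(\pi,\tau)\,\e|g|.
\]
Multiply by $|g(\pi)|/H(\pi,\tau)$ and take expectations. Under the
uniform distribution on pairs, $\pi$ and $\pi\tau$ are independent and
uniform. Since $H\ge1/2$, we find that
\begin{equation}\label{eq:ordermoment}
\e\bigl(g(\pi)^2/H(\pi,\tau)\bigr)
\le(2+2d^4n^4\Lambda)(\e|g|)^2\quad\text{for all }g\in\cv.
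\end{equation}

\subsection{Balancing the Weights}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta=\epsilon/3$, $D=4nd$, $\Gamma=2+2d^4n^4\Lambda$ and
$m=\lceil100D\Gamma/(\eta\delta')^2\rceil$. One trial of the algorithm
has three steps.
\begin{enumerate}
\item Construct the densities $H_{jk}$ and $H$ of
Sections~\ref{sec:subsets} and~\ref{sec:orderings}.
\item Draw $m$ pairs $(\pi_r,\tau^{(r)})$ with density $H$, and put
$\hat w_r=1/(mH(\pi_r,\tau^{(r)}))$. For each $j<k$, draw $m$ sets
$u_r^{jk}$ with density $H_{jk}$, and put
$\hat w_r^{jk}=1/(mH_{jk}(u_r^{jk}))$.
\item Use linear programming to look for weights with
\[
|w_r-\hat w_r|\le\eta\hat w_r,\qquad
|w_r^{jk}-\hat w_r^{jk}|\le\eta\hat w_r^{jk},\qquad
\sum_rw_r=\sum_rw_r^{jk}=1,
\]
such that for all $j<k$,
\begin{equation}\label{eq:balance}
\sum_rw_r\bigl(M_j(\pi_r)-M_k(\pi_r)\bigr)
=\sum_rw_r^{jk}\bigl(c(u_r^{jk}+j)-c(u_r^{jk}+k)\bigr)^\tran.
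\end{equation}
\end{enumerate}
We run independent trials until the program is feasible, and return the
$\pi_r$ and $w_r$. The program has polynomially many rational
coefficients of polynomial length, so each trial has polynomial
expected cost.

Any solution gives (i). Efficiency holds for each ordering, and the
$w_r$ sum to one. Each $\chi_j$ is a convex combination of values
$\nu(j\giv u)$, which gives dummy and monotonicity. By
\eqref{eq:balance}, each $\chi_j-\chi_k$ is a convex combination of
values $\nu(u+j)-\nu(u+k)$, which gives symmetry and dominance.

By \eqref{eq:pairmoment} and \eqref{eq:ordermoment},
Lemma~\ref{lem:cubature} applies to every $\cw_{jk}$, and to $\cv$
viewed as a space of functions of $(\pi,\tau)$. Call a trial good if
all its uses of both lemmas succeed. This has probability at least
$1-\delta$. In a good trial, consider the exact weights $w_r^*$ and
$w_r^{jk*}$ from Lemma~\ref{lem:cubature}. Each family sums to one
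because the spaces contain the constants, and
$\sum_rw_r^*M(\pi_r)=\Phi$. With these weights the left side of
\eqref{eq:balance} is $\Phi_j-\Phi_k$, and by \eqref{eq:difference} so
is the right side. The program is therefore feasible. It follows that
the expected number of trials is at most two, and that with probability
at least $1-\delta$ the output comes from a good first trial.

Assume that it does. Both $w_r$ and $w_r^*$ are within $\eta\hat w_r$
of $\hat w_r$, so
\[
|w_r^*-w_r|\le2\eta\hat w_r\le\frac{2\eta}{1-\eta}\,w_r\le\epsilon w_r.
\]
This proves (iii). For $g\in\cv$ we also get
\[
\Bigl|\sum_rw_rg(\pi_r)-\e g\Bigr|
\le2\eta\sum_r\hat w_r|g(\pi_r)|\le\epsilon\,\e|g|.
\]
Taking $g(\pi)=M_j(\pi)\bsy$ gives the first bound in (ii). The same
calculation applies to the weights $w_r^{jk}$ and the function
$g(u)=\nu(u+j)-\nu(u+k)$ in $\cw_{jk}$. Together with
\eqref{eq:difference} and \eqref{eq:balance}, it gives the second
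bound.
\end{proof}

\begin{corollary}\label{cor:relative}
When property (ii) holds, $|\chi_j-\phi_j|\le\epsilon|\phi_j|$ for
every response and every variable whose incremental values are all
nonnegative or all nonpositive. Such CS values therefore have a fully
polynomial randomized approximation scheme. The same is true of
$\phi_j-\phi_k$ when $j$ dominates $k$.
\end{corollary}

\begin{proof}
In these cases the mean absolute value in (ii) equals the absolute
value of the mean.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is consistent with Shapley's theorem. Like IGCS,
BOCS can give different answers on two data sets that happen to produce
the same game. On saturated data it must equal CS, but then $n\ge2^d$
and CS itself has polynomial cost.
\end{remark}

\begin{remark}
We have not optimized the exponents. Up to logarithmic factors, the
proof uses $m$ of order $n^{13}d^{12}/(\epsilon\delta)^2$. Once $A$ has
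been formed, each new response for the same target takes $O(nd)$
arithmetic operations.
\end{remark}

\section{Examples and Limits}\label{sec:examples}

\subsection{Three Observations}

IGCS can violate the dummy axiom on very small data sets. Take $d=2$,
with $J_1=\emptyset$ for the target, $J_2=\{1\}$, $J_3=\{1,2\}$ and
$\bsy=(1,-1,0)^\tran$. The cohort game is $\nu(u)=1\{1\in u\}$, so
variable $2$ is a dummy and both CS and BOCS return $(1,0)$.
Substituting $x=1-\alpha$ in the IGCS integral gives
\[
\psi_2=\int_0^1\frac{x(1-x)}{(1+x+x^2)^2}\rd x\approx0.062.
\]

\subsection{Data with Many Features}

Let $1\le\ell<d$ and $n=2^\ell+1$. Besides the target, take one
observation with $J_i=v\cup\{\ell+1,\dots,d\}$ for each
$v\subseteq[\ell]$. When $d\gg\log n$, every other observation is
dissimilar to the target on almost all variables. This is within the
regime analyzed by \citet{hama2022}.

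\begin{proposition}\label{prop:example}
For these data, CS is the only axiomatic rule, and IGCS violates the
dummy axiom. Let $\pi_1,\dots,\pi_m$ be random orderings, each
uniformly distributed but not necessarily independent. With probability
at least $1-m/\binom d\ell$, no real linear combination of the
$M(\pi_r)$ is axiomatic, and none satisfies
Theorem~\ref{thm:main}(ii) with $\epsilon<1$.
\end{proposition}

\begin{proof}
When $y_t=0$, the game vanishes unless $u\subseteq[\ell]$, and on
subsets of $[\ell]$ it can be chosen freely. So the cohort games are
spanned by the constants and the games $\nu_v(u)=1\{u=v\}$ for
$v\subseteq[\ell]$. These are $n$ linearly independent games, so each
comes from exactly one response.

An axiomatic rule gives zero on constants. By symmetry, in the game
$\nu_v$ it gives a common value $a_v$ to the variables in $v$ and a
common value $-a'_v$ to the others. Efficiency gives
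$a'_\emptyset=1/d$, and $|v|a_v=(d-|v|)a'_v$ for $v\ne\emptyset$. A
variable $j\in[\ell]\setminus v$ is a dummy in $\nu_v+\nu_{v+j}$, so
$a_{v+j}=a'_v$. These equations determine the rule by induction on
$|v|$.

For IGCS, use \eqref{eq:dummy} with $j=1$ and $v=\emptyset$. Its
derivation did not need saturation. We have
$\rho_{v'}=(2^{\ell-|v'|-1}+1)/(2^{\ell-|v'|}+1)<1$ for
$v'\subseteq[\ell]\setminus\{1\}$, and $\rho_{v'}=1$ otherwise. Thus
$\rho$ is not constant and is smallest at $\emptyset$. The dummy
variable gets $\psi_1<0$.

Finally, in the game $\nu_{[\ell]}$ we have
$\phi_1=\e_1|\nu(1\giv u)|>0$. Every incremental value along an
ordering is zero unless its first $\ell$ variables form the set
$[\ell]$. That has probability $1/\binom d\ell$ for each $\pi_r$. If it
happens for none of them, then every linear combination gives
$\chi_1=0$.
\end{proof}

For $d=n$ we have $\binom d\ell=n^{(1-o(1))\log_2n}$. So the nonuniform
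sampling in Section~\ref{sec:bocs} cannot be replaced by polynomially
many uniform orderings, even antithetic ones. On these data BOCS
returns CS exactly.

\subsection{Limits on the Error Bound}

We use the following result of \citet[Section 5]{vdb2021}. Given a
binary matrix with rational responses, it is \#P-hard to compute the
Shapley values of the cohort game for the all-ones target. In their
formulation the target need not be a row, and an empty cohort has value
zero.

\begin{proposition}\label{prop:hard}
Under polynomial time Turing reductions, it is \#P-hard to compute
$\phi_j$ even when all incremental values are nonnegative. For general
rational responses it is \#P-hard to find the sign of $\phi_j$.
\end{proposition}

\begin{proof}
Take an instance of the quoted problem with $n$ rows, and append
$\gamma\ge1$ copies of the target with response zero. Grouping sets $u$
by their original cohort size shows that the resulting CS value is
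$\sum_{s=1}^na_s/(s+\gamma)$, where the $a_s$ do not depend on
$\gamma$. The original value is $\sum_sa_s/s$. The Cauchy matrix
$(1/(s+\gamma))_{s,\gamma\in[n]}$ is invertible, so $n$ evaluations of
CS recover the $a_s$. Hence CS is \#P-hard in our setting too.

The response $1\{i=t\}$ has game $1/N(u)$. Its increments are zero when
the cohort does not change, and at least $1/n^2$ when it does. Adding
$2n^2\max_i|y_i|$ times this response to $\bsy$ therefore makes all
increments nonnegative. The first claim follows by linearity.

For the second claim, scale $\bsy$ to be integral, so that
$d!\,n!\,\phi_j$ is an integer and $|\phi_j|\le2\max_i|y_i|$. Append an
observation with $J_i=[d]$. It affects only $\nu(\emptyset)$. For any
rational $\theta$ we can choose its response to raise $\nu(\emptyset)$
by $d\theta$, which replaces $\phi_j$ by $\phi_j-\theta$. Binary search
on $\theta$ then finds $\phi_j$ from polynomially many signs.
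\end{proof}

Unless \#P can be computed in randomized polynomial time, the first
bound in Theorem~\ref{thm:main}(ii) therefore cannot be replaced by
$\epsilon|\phi_j|$. Nor can the cost be polynomial in
$\log(1/\epsilon)$, even in the setting of
Corollary~\ref{cor:relative}, since rounding would then give $\phi_j$
exactly.

\section{Conclusion}\label{sec:conclusion}

The hardness of cohort Shapley does not force a model-free method to
abandon any Shapley axiom. On saturated data, IGCS keeps all of them
only when the similarity indicators are independent and identically
distributed. BOCS keeps them on every data set, at polynomial cost, and
approximates each CS value on the scale of that variable's increments.
A list of orderings that supports exact CS can be found in polynomial
time, along with its weights to any inverse polynomial relative
accuracy. Only the remaining digits of those weights are hard.

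We have not shown that these guarantees can be had at a cost comparable
to that of IGCS. We also do not know whether monotonicity and dominance
can be added to the axioms by a deterministic polynomial time
algorithm.

\appendix

\section{The Dominating Distribution}\label{app:envelope}

\subsection{Shortening a Sum of Absolute Values}

The next lemma is standard sensitivity sampling \citep{langberg2010}.
Sharper sizes are known \citep{cohen2015}. We include a proof because
we apply it repeatedly and need to control the lengths of the weights.

\begin{lemma}\label{lem:sparse}
Let $a_1,\dots,a_P\in\mathbb{Q}^L$ and $0<\zeta,\delta\le1/2$. Put
\[
T=\bigl\lceil48\zeta^{-2}\bigl(L\log(12/\zeta)+\log(4/\delta)\bigr)
\bigr\rceil\quad\text{and}\quad R=8TL.
\]
A randomized polynomial time algorithm returns integers
$0\le\lambda_r\le P$, at most $R$ of them nonzero, such that with
probability at least $1-\delta$, for all $x\in\real^L$,
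\[
(1-\zeta)\sum_r|a_r^\tran x|\le\sum_r\lambda_r|a_r^\tran x|
\le(1+\zeta)\sum_r|a_r^\tran x|.
\]
\end{lemma}

\begin{proof}
Put $\|x\|=\sum_r|a_r^\tran x|$ and work modulo its kernel. Compute
$\xi_r=\max\{a_r^\tran x\mid\|x\|\le1\}$ by linear programming. By
Auerbach's lemma there is a basis of unit vectors $x_l$ in which every
vector of the unit ball has coordinates in $[-1,1]$. Hence
$\sum_r\xi_r\le\sum_r\sum_l|a_r^\tran x_l|\le L$.

Round $\min(1,T\xi_r+1/P)$ up to a number
$p_r\in\{1,1/2,1/4,\dots\}$. Independently, set $\lambda_r=1/p_r$ with
probability $p_r$ and $\lambda_r=0$ otherwise. We have
$\sum_rp_r\le2TL+2\le4TL$. By Chernoff's bound, more than $R$ weights
are nonzero with probability at most $e^{-4TL/3}\le\delta/2$. In that
event we return all zeros.

Let $F(x)=\sum_r\lambda_r|a_r^\tran x|$ for the sampled weights, and
let $\theta=\zeta/4$. For a unit vector $x$, $F(x)$ has mean one. Its
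nonconstant terms lie in $[0,1/T]$, and its variance is at most $1/T$.
Bernstein's inequality gives
$\Pr(|F(x)-1|>\theta)\le2e^{-T\theta^2/3}$. The unit sphere has a
$\theta$-net of at most $(12/\zeta)^L$ points, so $|F-1|\le\theta$ on
the whole net with probability at least $1-\delta/2$. Since $F$ is a
seminorm, its maximum $F^*$ on the sphere then satisfies
$F^*\le1+\theta+\theta F^*$, giving $F^*\le1+3\theta$. Its minimum is
at least $1-\theta-\theta F^*\ge1-3\theta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}

We first carry out domain reduction as in \citet{bhatt2026}, keeping
track of set sizes. We then pass from approximate sums to sampling, in
the manner of \citet{jerrum1986}.

Relabel so that $G=[a]$ with $a\le d$. Let $\Omega_{p,k}$ be the family
of subsets of $[p]$ of size $k$. For $f\in\cf$ put $f^{+p}(u)=f(u+p)$.
By \eqref{eq:products}, $f^{+p}\in\cf$. Take $\zeta=1/(8d)$, and let
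$R$ be as in Lemma~\ref{lem:sparse} with failure probability
$\delta/(d+1)^2$.

For $0\le k\le p\le a$ we construct seminorms
$\|f\|_{p,k}=\sum_{u\in\Omega_{p,k}}\lambda_{p,k}(u)|f(u)|$, each with
at most $R$ nonzero weights. Start with $\|f\|_{0,0}=|f(\emptyset)|$,
and let $\|f\|_{p,k}=0$ when $k<0$ or $k>p$. Given level $p-1$, the
expression
\[
\|f\|'_{p,k}=\|f\|_{p-1,k}+\|f^{+p}\|_{p-1,k-1}
\]
is a weighted sum of $|f(u)|$ over at most $2R$ sets in $\Omega_{p,k}$.
Each $f(u)$ is linear in the $L$ coefficients of $f$. Apply
Lemma~\ref{lem:sparse} to this sum to define $\|f\|_{p,k}$. All weights
are integers at most $(2R)^d$, so the total cost is polynomial. With
probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
(1-\zeta)\|f\|'_{p,k}\le\|f\|_{p,k}\le(1+\zeta)\|f\|'_{p,k}
\end{equation}
for all $f\in\cf$, $1\le p\le a$ and $0\le k\le p$.

Next define a distribution $q^f_{p,k}$ on $\Omega_{p,k}$ recursively.
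If $p=0$ or $\|f\|'_{p,k}=0$, it is uniform. Otherwise, with
probability $\|f\|_{p-1,k}/\|f\|'_{p,k}$ draw from $q^f_{p-1,k}$. With
the remaining probability, draw from $q^{f^{+p}}_{p-1,k-1}$ and add the
element $p$. Sampling and evaluation each take at most $d$ such steps.

Assume \eqref{eq:sandwich}. We claim that for $u\in\Omega_{p,k}$,
\begin{equation}\label{eq:induction}
\|f\|_{p,k}\le(1+\zeta)^p\sum_{v\in\Omega_{p,k}}|f(v)|
\quad\text{and}\quad
\|f\|_{p,k}\,q^f_{p,k}(u)\ge(1-\zeta)^p|f(u)|.
\end{equation}
Both hold for $p=0$. The first follows by induction from the upper
bound in \eqref{eq:sandwich}. The second follows from the lower bound
and the identity
\[
\|f\|'_{p,k}\,q^f_{p,k}(u)=
\begin{cases}
\|f\|_{p-1,k}\;q^f_{p-1,k}(u),&p\notin u,\\
\|f^{+p}\|_{p-1,k-1}\;q^{f^{+p}}_{p-1,k-1}(u\setminus\{p\}),&p\in u,
\end{cases}
\]
in which both sides are zero when $\|f\|'_{p,k}=0$.

Now take $(p,k)=(a,s)$ and drop the subscripts. Let $Wf$ be the vector
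of the at most $R$ numbers $\lambda(u)f(u)$ with $\lambda(u)\ne0$, so
that $\|f\|=\|Wf\|_1$. By \eqref{eq:induction}, $Wf=0$ implies that
$f$ vanishes on $\Omega_{a,s}$. Gram--Schmidt without normalization
gives, in polynomial time, functions $f_1,\dots,f_{L'}\in\cf$ with
rational coefficients such that the $Wf_l$ are an orthogonal basis of
$W\cf$. Here $L'\le L$. Let $q$ be the average of the $q^{f_l}$, or the
uniform distribution if $L'=0$. This defines a distribution whether or
not \eqref{eq:sandwich} holds.

Given $f\in\cf$, write $Wf=\sum_l\alpha_lWf_l$. Then
$f=\sum_l\alpha_lf_l$ on $\Omega_{a,s}$, and by orthogonality
\[
|\alpha_l|\,\|f_l\|\le\sqrt R\,\|\alpha_lWf_l\|_2
\le\sqrt R\,\|Wf\|_2\le\sqrt R\,\|f\|.
\]
Applying \eqref{eq:induction} to the $f_l$ and then to $f$ gives
\[
|f(u)|\le(1-\zeta)^{-d}\sum_l|\alpha_l|\,\|f_l\|\,q^{f_l}(u)
\le\Bigl(\frac{1+\zeta}{1-\zeta}\Bigr)^dL\sqrt R\;q(u)
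\sum_{v\in\Omega_{a,s}}|f(v)|.
\]
The first factor is at most $e^{2/7}<2$, so we can take
$\Lambda=\lceil2L\sqrt R\,\rceil$. \qed

\section{Exact Weights Near the Sampled Ones}\label{app:cubature}

Here we prove Lemma~\ref{lem:cubature}. Give $\cv$ the Hilbert norm
$\|g\|_H=(\e(g^2/H))^{1/2}$. This is the $L^2$ norm of $g/H$ under the
sampling distribution. Put
\[
X_1=\sup_{\|g\|_H\le1}\Bigl|\sum_r\hat w_rg(\omega_r)-\e g\Bigr|
\quad\text{and}\quad
X_2=\sup_{\|g\|_H\le1}\Bigl|\sum_r\hat w_r|g(\omega_r)|-\e|g|\Bigr|.
\]
Now $X_1^2$ is the sum of the squared sampling errors over an
orthonormal basis of $\cv$, and each has mean at most $1/m$. So $X_1$
has mean at most $\sqrt{D/m}$. For independent random signs
$\varepsilon_r$, the same argument bounds the mean of
$\sup_{\|g\|_H\le1}|\sum_r\varepsilon_r\hat w_rg(\omega_r)|$ by
$\sqrt{D/m}$.

The contraction inequality \citep[Theorem 4.12]{ledoux1991}, applied to
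the absolute value function, states that for bounded
$\mathcal{T}\subset\real^m$,
\[
\e\sup_{x\in\mathcal{T}}\Bigl|\sum_r\varepsilon_r|x_r|\Bigr|
\le2\,\e\sup_{x\in\mathcal{T}}\Bigl|\sum_r\varepsilon_rx_r\Bigr|.
\]
Symmetrization costs another factor of two, so $X_2$ has mean at most
$4\sqrt{D/m}$. By Markov's inequality, with probability at least
$1-\delta$,
\[
X_1+X_2\le\frac5\delta\sqrt{\frac Dm}\le\frac{\eta}{2\sqrt\Gamma}.
\]
By \eqref{eq:moment}, $\|g\|_H\le\sqrt\Gamma\,\e|g|$. On this event the
sampling errors for $g$ and for $|g|$ are therefore both at most
$(\eta/2)\e|g|$, for every $g\in\cv$. It follows that
\[
\tfrac12\,\e|g|\le\sum_r\hat w_r|g(\omega_r)|\le\tfrac32\,\e|g|
\quad\text{and}\quad
\Bigl|\e g-\sum_r\hat w_rg(\omega_r)\Bigr|
\le\eta\sum_r\hat w_r|g(\omega_r)|.
\]
The last inequality shows that $\e g-\sum_r\hat w_rg(\omega_r)$ is a
well defined linear functional of the vector
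$(\hat w_rg(\omega_r))_{r=1}^m$, with norm at most $\eta$ on a subspace
of $\ell_1^m$. By the Hahn--Banach theorem it equals
$\sum_r\theta_r\hat w_rg(\omega_r)$ for some
$\theta\in[-\eta,\eta]^m$. The weights $w_r^*=(1+\theta_r)\hat w_r$
have the required properties. \qed

\end{document}
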